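# Incoherent Tight Frames Compress Sparse Memoryless Sources at the Rényi Information Dimension with Optimal Weak-Noise Sensitivity

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies noisy analog to analog (A2A) compression of an i.i.d. sparse source. Each entry is zero with probability $1-\delta$ and is otherwise drawn from a bounded, almost everywhere continuous density with finite moments, so the Rényi information dimension (RID) is $\delta$. We show that every sequence of real tight frames with asymptotically equal column norms and vanishing coherence has bounded noise sensitivity at every rate $R\in(\delta,1)$. The coherence may vanish arbitrarily slowly. When the block length grows and the Gaussian noise variance $\sigma^2$ then tends to zero, the minimum mean square error is $(\delta(1-\delta)/(R-\delta)+o(1))\sigma^2$, and no linear encoder of the same rate and power does better. The main step compares unknown and known support for arbitrary matrices of bounded norm. It also shows that a finite-precision form of the restricted iso-entropy property determines the threshold for robust recovery of these sources. The decoder is the conditional mean, and no efficient algorithm is claimed.**

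***Index Terms*—Rényi information dimension, Analog compression, Deterministic sensing matrices, Tight frames, Hadamard matrices, Noise sensitivity.**

## I. Introduction

### A. Analog compression with deterministic matrices

Wu and Verdú identified the RID as the fundamental limit of A2A compression for discrete-continuous mixtures [2]. They later proved that i.i.d. Gaussian matrices reach this limit with an error proportional to the noise variance, and posed the design of deterministic matrices with the optimal thresholds as an outstanding challenge [3]. Spatially coupled random matrices reach the limit with an efficient decoder [4].

Haghighatshoar and Abbe [1] took a deterministic route. They expressed the RID of linear measurements as an expected rank, showed that it polarizes under the Hadamard transform, and obtained explicit matrices with the restricted iso-entropy property (REP). They asked whether this informational property has an operational consequence. For matrices built by polarization, noiseless recovery was established in [5], [6]. Those proofs use the recursive structure of the Sylvester matrix.

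Most deterministic sensing matrices have no such structure, and little is known about them beyond their small coherence. Recent explicit restricted isometries with $m$ rows reach sparsity $m^{2/3-o(1)}$ [7]. For random signals of length $N$, the standard coherence arguments reach sparsity of order $N/\log N$ [8], [9]. At linear sparsity, experiments suggest that such matrices behave like random ones [10], and there are universality theorems for convex and first-order estimators [11], [12]. These theorems do not give recovery at the RID. For the optimal decoder there are replica predictions for rotationally invariant random matrices [13], proved at high temperature in [14].

This paper shows that, for the sparse sources defined below, every incoherent tight frame achieves the RID with bounded noise sensitivity. Moreover, its weak-noise sensitivity is the smallest possible among all linear encoders. The main step holds for any matrix of norm at most one: if random column sets slightly larger than the support have few small singular values, then not knowing the support costs only $o(\sigma^2)$.

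The usual union bound over supports is unavailable here, since an incoherent frame can have kernel vectors with $O(\sqrt N)$ nonzero entries. Instead, we draw two signals from the posterior and hide the union of their supports in a slightly larger random set. This set reveals little about either signal, yet it confines their difference to a small subspace. That subspace is too small to cancel the entries which are nonzero in only one of the two signals.

Several ingredients have precedents. Hiding a set in a random superset is the device behind recent work on sunflowers and thresholds [15]–[17]. Deducing error correction from erasure correction has a counterpart for linear codes over finite fields [18]. The spectrum of random subframes has been studied under other hypotheses in [19]–[21]. The optimality of equiangular tight frames under erasures was conjectured and supported by moment bounds in [22], [23].

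### B. Notations and preliminaries

We write $[N]=\{1,\dots,N\}$ and use natural logarithms. The Euclidean norm is $|y|$. For a random vector $y$ of any dimension,
$$\|y\|^2=\frac1N\,\mathbb E|y|^2 .$$
The vector $y_T$ is obtained from $y$ by setting the entries outside $T$ to zero. Measurement matrices $\Phi$ are real, deterministic and of dimension $m\times N$ with $m\le N$. The submatrix with columns in $T$ is $\Phi_T$. A *$p$-random set* contains each element of $[N]$ independently with probability $p$.

A *sparse source* is a vector $X\in\mathbb R^N$ with i.i.d. entries, each equal to $0$ with probability $1-\delta$ and otherwise drawn from a density $f$. We assume that $0<\delta<1$, that $f$ is bounded by a constant $b$ and continuous almost everywhere, and that all its moments are finite. The RID of each entry is $\delta$. The support of $X$ is denoted by $S$.

The decoder observes $Y=\Phi X+\sigma Z$, where $Z$ is standard Gaussian and independent of $X$. Its least possible error is
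$$\mathrm{mmse}(\Phi,\sigma)=\|X-\mathbb E\{X|Y\}\|^2 .$$

## II. Rényi information dimension at finite precision

By [1, Theorem 1], the conditional RID of a sparse source given noiseless measurements is
$$d(X|\Phi X)=\mathbb E\{\dim\ker\Phi_S\}. \tag{1}$$
The $\epsilon$-REP of [1] asks that this be at most $\epsilon\delta N$. In the presence of noise, small singular values matter as much as zero ones.

**Definition 1.** Let $n_\kappa(W)$ be the number of eigenvalues of $\Phi_W^T\Phi_W$ smaller than $\kappa^2$. For a $p$-random set $W$, put
$$\nu(\Phi,p,\kappa)=\frac1N\,\mathbb E\{n_\kappa(W)\}.$$
A sequence $\{\Phi_N\}$ has the *stable REP at density $p$* if
$$\lim_{\kappa\to0}\limsup_{N\to\infty}\nu(\Phi_N,p,\kappa)=0 .$$

By Cauchy interlacing, for $W\subset W'$,
$$n_\kappa(W)\le n_\kappa(W')\le n_\kappa(W)+|W'\setminus W|. \tag{2}$$

**Definition 2.** A sequence $\{\Phi_N\}$ is an *incoherent tight frame of rate $R\in(0,1)$* if $\Phi_N\Phi_N^T=I$ and
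$$\gamma_N=\max_{i,j}\big|(\Phi_N^T\Phi_N)_{ij}-R\,\mathbf 1\{i=j\}\big|\to0 .$$

Taking traces shows that such a sequence has $m_N/N\to R$.

## III. Main results

Subsection III-A concerns arbitrary matrices. Subsection III-B determines the optimal weak-noise sensitivity, and Subsection III-C applies the results to Hadamard matrices.

### A. Operational meaning of the REP

**Theorem 1** (Recovery threshold)**.** *Let $\|\Phi_N\|_{\rm op}\le1$, and consider a sparse source with RID $\delta$. If $\{\Phi_N\}$ has the stable REP at some density $p\in(\delta,1)$, then*
$$\lim_{\sigma\to0}\limsup_{N\to\infty}\mathrm{mmse}(\Phi_N,\sigma)=0. \tag{3}$$
*Conversely, (3) implies the stable REP at every density $p<\delta$.*

Let $\tau(\Phi,\kappa)$ be $1/N$ times the expected sum of $1/x$ over the eigenvalues $x\ge\kappa^2$ of $\Phi_S^T\Phi_S$. This is the noise amplification of least squares with known support, after the ill-conditioned directions are discarded.

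**Theorem 2** (Cost of an unknown support)**.** *Fix a sparse source, $p\in(\delta,1)$ and $\kappa\in(0,1]$. There is a constant $C$, depending only on these, such that for every $N$, every $\sigma\in(0,1]$ and every $\Phi$ with $\|\Phi\|_{\rm op}\le1$ and $\nu(\Phi,p,\kappa)\le\sigma^{12}$,*
$$\mathrm{mmse}(\Phi,\sigma)\le\tau(\Phi,\kappa)\,\sigma^2+C\sigma^{2+1/20}.$$

### B. Optimal noise sensitivity

We use the power constraint $\operatorname{tr}\Phi^T\Phi\le m$, as in [3]. Tight frames meet it with equality. Put
$$\xi(\delta,R)=\frac{\delta(1-\delta)}{R-\delta}\quad\text{for }R>\delta,\qquad \xi(\delta,R)=\infty\quad\text{for }R\le\delta .$$

**Theorem 3** (Converse result)**.** *Consider a sparse source with RID $\delta$, and let $m_N/N\to R\in(0,1)$. Then*
$$\liminf_{\sigma\to0}\ \liminf_{N\to\infty}\ \inf_\Phi\frac{\mathrm{mmse}(\Phi,\sigma)}{\sigma^2}\ge\xi(\delta,R),$$
*where the infimum is over all $m_N\times N$ matrices satisfying the power constraint.*

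**Theorem 4** (Achievability result)**.** *Let $\{\Phi_N\}$ be any incoherent tight frame of rate $R$. For every sparse source with RID $\delta<R$,*
$$\lim_{\sigma\to0}\ \limsup_{N\to\infty}\left|\frac{\mathrm{mmse}(\Phi_N,\sigma)}{\sigma^2}-\xi(\delta,R)\right|=0 .$$
*In particular, $\sup_{\sigma>0}\limsup_N\mathrm{mmse}(\Phi_N,\sigma)/\sigma^2<\infty$.*

**Remark 1.** The matrices in Theorem 3 may be adapted to the source and to the noise level, whereas one sequence in Theorem 4 serves every sparse source with $\delta<R$. For i.i.d. Gaussian matrices, the weak-noise sensitivity is $\delta/(R-\delta)$ even with known support. Incoherent tight frames improve on this by the factor $1-\delta$.

**Remark 2.** Theorem 4 covers all real equiangular tight frames with $m_N/N\to R$. It also covers $2^{-1/2}[\,I,\ m^{-1/2}H\,]$ for any Hadamard matrix $H$ of order $m\to\infty$, with $R=1/2$. For Sylvester matrices of order $m=4^k$, this frame has kernel vectors with only $2\sqrt m$ nonzero entries.

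### C. Partial Hadamard matrices

**Corollary 1.** *Take any Hadamard matrices of increasing orders $N$, divide them by $\sqrt N$, and keep each row independently with probability $R\in(0,1)$. Almost every resulting sequence satisfies the conclusion of Theorem 4.*

**Corollary 2.** *The polarized partial Hadamard matrices of [1], designed for RID $R\in(0,1)$ with a fixed $\epsilon\in(0,1)$ and divided by $\sqrt N$, satisfy (3) for every sparse source with $\delta<R$.*

## IV. Proof techniques

Subsection IV-A develops the random superset argument, and the remaining subsections apply it. The converse statements are proved in Appendix A. The spectrum of random subframes is computed in Appendix B.

### A. Random supersets

Fix $p\in(\delta,1)$, $\kappa\in(0,1]$ and $\Phi$ with $\|\Phi\|_{\rm op}\le1$. Write
$$\nu=\nu(\Phi,p,\kappa),\qquad \eta=\frac{p-\delta}{2(1-\delta)}<\frac12,\qquad q=\eta(1-\delta).$$
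Let $(X,X')$ be any exchangeable pair of copies of the source, with supports $S,S'$, and let $v=X'-X$. For $s\ge0$, exchangeability gives
$$a(s):=\frac1N\mathbb E\,\#\{j\notin S:|X'_j|>s\}=\frac1N\mathbb E\,\#\{j\notin S':|X_j|>s\}.$$
With $\alpha=a(0)$, the bound on the density gives
$$\alpha\le a(s)+2bs. \tag{4}$$

Let $T_2\subset T_1\subset S^c$ be sets determined by $(X,X')$, and put $t_i=\mathbb E|T_i|/N$. Let $\omega_j\in\{0,1,2\}$ be i.i.d., taking each of the values $1$ and $2$ with probability $\eta$. These variables, and the standard Gaussian vectors $G,G'$ used below, are independent of each other and of all the given random vectors. Define labels
$$L_j^0=\begin{cases}2,&j\in S,\\ \omega_j,&j\notin S,\end{cases}\qquad L_j=\max\big(L_j^0,\ \mathbf 1\{j\in T_1\}+\mathbf 1\{j\in T_2\}\big).$$
For $i=1,2$, the set $W_i=\{j:L_j\ge i\}$ contains $S\cup T_i$. Let $\Pi_i$ be the orthogonal projection of $\mathbb R^N$ onto the span of the eigenvectors of $\Phi_{W_i}^T\Phi_{W_i}$ with eigenvalue below $\kappa^2$, extended by zeros. It is a function of $L$. Put $k_i=\mathbb E\{\operatorname{rank}\Pi_i\}/N$.

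Call a bounded function $F:\mathbb R\to\mathbb R$ *admissible* if $\int e^F d\mu\le1$ for every probability measure $\mu$ that consists of an atom of mass at least $q$ at zero and a density bounded by $b$.

**Lemma 1.** *The following hold.*

1) $k_1\le\nu+t_1$ *and* $k_2\le\nu+(1-\eta)t_2$.

2) *For every* $y\in\mathbb R^N$, $\ |y-\Pi_iy|\le\kappa^{-1}\big(|\Phi y|+2|y_{(S\cup T_i)^c}|\big)$.

3) *If $V$ is any random element and $F_1,\dots,F_N$ are uniformly bounded admissible functions determined by $(L,V)$, then*
$$\frac1N\mathbb E\sum_jF_j(X_j)\le\frac1NI(X;V|L)+t_1\log\frac1\eta .$$

*Proof:* The set $\{L^0\ge1\}$ is $p$-random and contains $\{L^0=2\}$. The set $W_1$ adds at most $|T_1|$ elements to the former. The set $W_2$ adds to the latter only those $j\in T_2$ with $\omega_j\ne2$. Part 1 now follows from (2).

For part 2, write $W=W_i$ and note that
$$\kappa|y_W-\Pi_iy|\le|\Phi y_W|\le|\Phi y|+|y_{W^c}| .$$
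Adding the component $y_{W^c}$ gives the claim.

For part 3, let $\mu_\ell$ be the law of $X_j$ given $L_j^0=\ell$. Each $\mu_\ell$ has an atom of mass at least $q$ at zero and otherwise a density bounded by $b$. The Donsker–Varadhan inequality and the chain rule give
$$\mathbb E\sum_jF_j(X_j)\le\mathbb E\,D\big(P_{X|L,V}\,\big\|\otimes_j\mu_{L_j}\big)\le I(X;V|L)+D(P_{X,L}\|P_{X,L^0}).$$
The two laws in the last term have the same $X$-marginal. By convexity, that term is at most $\mathbb E\,D(P_{L|X,X'}\|P_{L^0|X})$. These are product measures that agree outside $T_1$. For $j\in T_1$ the label is $1$ or $2$, each of which has reference probability $\eta$. Each such coordinate therefore contributes at most $\log(1/\eta)$. ∎

To bound mutual informations, we use
$$g(k,x)=\frac k2\log\Big(1+\frac xk\Big),\qquad g(0,x)=0 .$$
This function is concave, homogeneous, and nondecreasing in each variable. It is at most $\frac12\min(x,\sqrt{kx})$. Suppose that a projection $\Pi$ and a vector $c$ are determined by a random element $\mathcal O$, that $\mathbb E\{\operatorname{rank}\Pi\}\le kN$, and that $G$ is independent of $(h,\mathcal O)$. The capacity formula for the Gaussian channel and Jensen's inequality give
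$$\frac1NI\big(h;\Pi(h+\theta G)\,\big|\,\mathcal O\big)\le g\big(k,\|h-c\|^2/\theta^2\big). \tag{5}$$

We apply Lemma 1 with two test functions. The first shows that a vector close to the kernel cannot lie mostly on $S$.

**Lemma 2.** *Let $h$ be a random vector with $\frac1N\mathbb E\sum_jh_j^4\le M_4$. Let $T\subset S^c$ be determined by $(X,X')$, and put $t=\mathbb E|T|/N$. Then*
$$\|h\|^2\le C\Big(\|h_{S^c}\|^2+\kappa^{-2}\|\Phi h\|^2+\kappa^{-2}\|h_{(S\cup T)^c}\|^2+(\nu+t)^{1/4}\Big),$$
*where $C$ depends only on $\delta$, $p$ and $M_4$.*

*Proof:* Take $T_1=T_2=T$ and $V=\hat h=\Pi_1(h+G)$. For $M>0$, put
$$\psi_j=\min(\hat h_j^2/M^2,1),\qquad F_j(x)=\psi_j\big(q/2-\mathbf 1\{x=0\}\big).$$
These functions are admissible because $1-e^{-\psi}\ge\psi/2$ on $[0,1]$. Lemma 1 and (5) yield
$$\frac q2\|\min(|\hat h|,M)\|^2\le\|\hat h_{S^c}\|^2+CM^2\sqrt{\nu+t},$$
where the absolute value and the minimum are taken entrywise. We also have
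$$\|\hat h-h\|^2\le2\kappa^{-2}\|\Phi h\|^2+8\kappa^{-2}\|h_{(S\cup T)^c}\|^2+\nu+t$$
and $\|h\|^2\le\|\min(|h|,M)\|^2+M_4/M^2$. Truncation is $1$-Lipschitz, so these bounds give the claim with $M^2=(\nu+t)^{-1/4}$. If $\nu+t=0$, let $M\to\infty$. ∎

The second test function expresses that cancelling a continuous entry to accuracy $s$ requires about $\log(1/s)$ nats of information.

**Lemma 3.** *Let $\hat h$ be a vector determined by $(L,V)$, and put $Q=\|(\hat h-v)_{(S\cap S')^c}\|^2$. If $s>0$ and $\lambda=\log\frac q{2bs}>0$, then*
$$\lambda\,a(s)\le\frac1NI(X;V|L)+t_1\log\frac1\eta+a(s/4)+(4\lambda+16)\frac Q{s^2}.$$

*Proof:* Take
$$F_j(x)=\mathbf 1\{|\hat h_j|\ge s/2\}\Big(\lambda\,\mathbf 1\{x\ne0,\ |x+\hat h_j|\le s/2\}-\mathbf 1\{x=0\}\Big).$$
This is admissible since $e^\lambda bs=q/2\le q(1-e^{-1})$.

If $j\notin S'$ and $|X_j|>s$, then $v_j=-X_j$. Hence $F_j(X_j)=\lambda$ unless $|\hat h_j-v_j|>s/2$. On the other hand, $F_j(X_j)=-1$ requires $j\notin S$ together with either $|X_j'|>s/4$ or $|\hat h_j-v_j|\ge s/4$. Markov's inequality gives
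$$\frac1N\mathbb E\sum_jF_j(X_j)\ge\lambda\Big(a(s)-\frac{4Q}{s^2}\Big)-a(s/4)-\frac{16Q}{s^2},$$
and Lemma 1 completes the proof. ∎

### B. The recovery threshold

Let $X'$ be drawn from the posterior of $X$ given $Y$, conditionally independently of $X$, and define $Z'$ by $Y=\Phi X'+\sigma Z'$. We call $(X,X')$ the *posterior pair*. The pairs $(X,Z)$ and $(X',Z')$ are exchangeable, and
$$\|v\|^2=2\,\mathrm{mmse}(\Phi,\sigma),\qquad \Phi v=\sigma(Z-Z'),\qquad\|\Phi v\|\le2\sigma .$$

**Proof of Theorem 1 (direct part):** Use the posterior pair with $T_1=T_2=S'\setminus S$, so that $t_1=t_2=\alpha$. Let $V=\hat h=\Pi_2(v+\sigma G)$. Since $v$ vanishes outside $S\cup S'$, Lemma 1 gives $\|\hat h-v\|^2\le5\sigma^2/\kappa^2$. By (5), for $\sigma\le1$,
$$\frac1NI(X;V|L)\le k_2\log\frac1\sigma+\frac12\|v\|^2 .$$
Apply Lemma 3 with $s=\sigma\log(1/\sigma)$ and divide by $\lambda=(1+o(1))\log(1/\sigma)$. Together with (4), this gives
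$$\alpha\le\nu+(1-\eta)\alpha+o(1).$$
Here $o(1)\to0$ as $\sigma\to0$ with $\kappa$ fixed, uniformly in $N$ and $\Phi$. Thus $\alpha\le\nu/\eta+o(1)$.

By Cauchy–Schwarz, $\|v_{S^c}\|^2\le C\sqrt\alpha$. Lemma 2 with $h=v$ and $T=S'\setminus S$ now gives
$$\mathrm{mmse}(\Phi,\sigma)\le C\big(\sqrt\alpha+\sigma^2/\kappa^2+(\nu+\alpha)^{1/4}\big),$$
with $C$ independent of $\kappa$. Let $N\to\infty$, then $\sigma\to0$, and finally $\kappa\to0$. ∎

### C. The cost of an unknown support

To reach errors of order $\sigma^2$, we apply Lemma 3 at a sequence of scales.

**Lemma 4.** *Fix the source, $p$, $\kappa$, $M_4$ and $\varepsilon\in(0,1/8)$. There is a constant $C$ with the following property. Let $(X,X')$ be any exchangeable pair of copies of the source, let $h$ satisfy $\frac1N\mathbb E\sum_jh_j^4\le M_4$, and let $\Delta>0$ satisfy*
$$\Delta\ge\|\Phi h\|^2+\|(h-v)_{(S\cap S')^c}\|^2+\nu^{1/4}.$$
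*Then $\|h\|^2\le C\Delta^{1-4\varepsilon}$.*

*Proof:* Since $\|h\|$ is bounded, we may assume that $\Delta$ is smaller than a constant depending on the fixed parameters. Put $u=v_{S^c}$ and
$$B(\theta)=\Delta+\|\min(|u|,\theta)\|^2=\Delta+\int_0^\theta2s\,a(s)\,ds .$$
Lemma 2 with $T=\emptyset$ gives $\|h\|^2\le C(\|u\|^2+\Delta)$. Since $|u_j|\le|X_j'|$, Hölder's inequality shows that, for all $s>0$ and $r>1$,
$$\|h\|^2\le C_r\big(B(s)+a(s)^{1-1/r}\big). \tag{6}$$

We claim that there is $C_1\ge16$ such that, for every $K\ge4$ and all $\Delta\le\Delta_0(K)$,
$$s^2a(s)\le C_1B(\theta)\qquad\text{whenever }0<\theta\le\Delta^\varepsilon\text{ and }\theta\le s\le K\theta. \tag{7}$$
It is essential that $C_1$ does not depend on $K$. Below, $C$ denotes constants independent of $K$, while those implicit in $O_K$ may depend on it.

For $s\le4\theta$, the claim follows from $\theta^2a(\theta)\le B(\theta)$. Assume that $s\ge4\theta$, and take $\Delta_0$ so small that $K\Delta^\varepsilon\le1$. Write
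$$B=B(\theta),\qquad w=B/\theta^2,\qquad k=(1-\eta)a(s)+B/s^2 .$$
Choose $T_1=\{j:|u_j|>\theta\}$ and $T_2=\{j:|u_j|>s\}$. Since $\nu\le\Delta$, Lemma 1 gives
$$t_1,\ k_1,\ k_2\le w,\qquad k_2\le k .$$

We describe $h$ in two stages:
$$V'=\Pi_2(h+\theta G'),\qquad\hat h=\Pi_1(h+\theta G),\qquad V=(V',\hat h).$$
We have $\|h_{(S\cup T_1)^c}\|^2\le2B$ and $\|h_{(S\cup T_2)^c}\|^2\le2B(s)\le2K^2B$. Part 2 of Lemma 1 therefore gives
$$\|\hat h-h\|^2\le CB,\qquad\|V'-h\|^2\le CK^2B .$$
In particular, $Q\le CB$ in Lemma 3. Given $(L,h)$, the description $V$ is independent of $X$. Apply (5) to $V'$ given $L$, and then to $\hat h$ given $(L,V')$ with $c=V'$. This yields
$$\frac1NI(X;V|L)\le g(k,\|h\|^2/\theta^2)+g(w,CK^2w)=g(k,\|h\|^2/\theta^2)+O_K(w).$$

To bound the first term, note that $B(s)\le K^2k$, $a(s)\le2k$ and $k\ge\Delta\ge\theta^{1/\varepsilon}$. Thus (6) with $r=2/(\varepsilon\eta)$ gives $\|h\|^2/k=O_K(\theta^{-\eta/2})$. Since $\lambda=\log(1/\theta)+O_K(1)$, for small $\Delta_0$ we obtain
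$$g(k,\|h\|^2/\theta^2)\le k\Big(\big(1+\tfrac\eta4\big)\log\frac1\theta+O_K(1)\Big)\le\big(1+\tfrac\eta2\big)\lambda k .$$
Also $a(s/4)\le a(\theta)\le w$. Lemma 3 now gives
$$\lambda a(s)\le\big(1+\tfrac\eta2\big)(1-\eta)\lambda a(s)+C\lambda\frac B{s^2}+O_K(w).$$
We have $w\le K^2B/s^2$, and $\lambda\to\infty$ as $\Delta_0\to0$. The last term is therefore at most $\lambda B/s^2$ for small $\Delta_0$. Since $(1+\eta/2)(1-\eta)\le1-\eta/2$, this proves (7).

Now fix $K$ so large that $1+2C_1\log K\le K^\varepsilon$. Integrating (7) gives
$$B(K\theta)\le K^\varepsilon B(\theta)\qquad\text{for }\theta\le\Delta^\varepsilon .$$
Start from $B(\sqrt\Delta)\le2\Delta$, and let $\theta_*\le1$ be the first of the scales $K^i\sqrt\Delta$ that exceeds $\Delta^\varepsilon$. Then
$$B(\theta_*)\le2\Delta^{1-\varepsilon},\qquad a(\theta_*)\le B(\theta_*)/\theta_*^2\le2\Delta^{1-3\varepsilon}.$$
The lemma follows from (6) with $s=\theta_*$ and $r=1/\varepsilon$. ∎

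Lemma 4 loses a small power of $\Delta$. We recover this loss by applying the lemma a second time, after fitting the noise on each support.

**Proof of Theorem 2:** Use the posterior pair and take $4\varepsilon=1/100$. Lemma 4 with $h=v$ and $\Delta=5\sigma^2$ gives $\|v\|^2\le C\sigma^{1.98}$. Taking $s=\sigma^{0.66}$ in (4) and using $a(s)\le\|v\|^2/s^2$, we get
$$\alpha\le C\sigma^{0.66}. \tag{8}$$

Let $\Phi_S^\dagger$ be the pseudo-inverse of $\Phi_S$ with the singular values below $\kappa$ discarded, and with its output extended by zeros to $\mathbb R^N$. Put
$$U=\Phi_S^\dagger Z,\qquad\rho=Z-\Phi U,$$
and define $U',\rho'$ from $(S',Z')$ in the same way. Then $\|U\|^2=\tau(\Phi,\kappa)\le\kappa^{-2}$. Let
$$h=v+\sigma(U'-U),\qquad\text{so that}\qquad\Phi h=\sigma(\rho-\rho').$$
The vector $h$ is supported on $S\cup S'$ and satisfies $\|h\|\le C\sigma^{0.99}$.

Given $X$, the entries of $U$ and $\Phi^T\rho$ are centered Gaussians with variance at most $\kappa^{-2}$. The same holds for $U'$ given $X'$. These three vectors, and hence $h$, have bounded fourth moments. By Cauchy–Schwarz, the restriction of any of the three to $S\triangle S'$ has squared norm at most $C\sqrt\alpha$. In particular, by (8),
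$$\|(h-v)_{(S\cap S')^c}\|^2\le C\sigma^{2.33}.$$
Only the discarded singular values contribute to $\Phi_S^T\rho$, so $\|(\Phi^T\rho)_S\|^2\le\nu$ by (2). Exchangeability then gives
$$\|\Phi h\|^2=\frac{2\sigma}N\,\mathbb E\langle\Phi^T\rho,h\rangle\le2\sigma\big(\nu+C\sqrt\alpha\big)^{1/2}\|h\|\le C\sigma^{2.15}.$$
A second application of Lemma 4, with $\Delta=C\sigma^{2.15}$, gives $\|h\|^2\le C\sigma^{2.1}$.

Finally, $X'+\sigma U'$ is a function of $(X',Y)$, and is thus conditionally independent of $X$ given $Y$. It is a randomized estimate of $X$ with error $\sigma U+h$. Therefore
$$\sqrt{\mathrm{mmse}(\Phi,\sigma)}\le\sigma\sqrt{\tau(\Phi,\kappa)}+C\sigma^{1.05},$$
and squaring proves the theorem. ∎

### D. Tight frames and Hadamard matrices

The following lemma is proved in Appendix B.

**Lemma 5.** *Let $\{\Phi_N\}$ be an incoherent tight frame of rate $R$, and let $W$ be $p$-random with $0<p<R$. The expected eigenvalue counting measure of $(\Phi_N)_W^T(\Phi_N)_W$, divided by $N$, converges weakly to a measure $\pi_p$. This measure is supported on a compact subset of $(0,1]$ and satisfies $\int x^{-1}d\pi_p=\xi(p,R)$.*

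**Proof of Theorem 4:** Choose $p\in(\delta,R)$, and choose $\kappa$ with $\kappa^2$ strictly below the supports of $\pi_p$ and $\pi_\delta$. Lemma 5 gives $\nu(\Phi_N,p,\kappa)\to0$ and $\tau(\Phi_N,\kappa)\to\xi(\delta,R)$. By Theorem 2,
$$\limsup_{N\to\infty}\mathrm{mmse}(\Phi_N,\sigma)\le\xi(\delta,R)\,\sigma^2+C\sigma^{2+1/20}\qquad(\sigma\le1).$$
Theorem 3 gives the matching lower bound. For $\sigma>1$, the error is at most the variance of the source. ∎

**Proof of Corollary 1:** Each entry of $\Phi_N^T\Phi_N-RI$ is a sum of $N$ independent centered terms, each lying in an interval of length $1/N$. By Hoeffding's inequality and a union bound, $\gamma_N\le2\sqrt{\log N/N}$ except with probability $2N^{-6}$. The Borel–Cantelli lemma completes the proof. ∎

**Proof of Corollary 2:** For $N=2^n$, the rows in [1] are labeled by $\{+,-\}^n$. A row is kept when the erasure process $e_n$, started at $R$, is at least $c=\epsilon R$. Under uniformly random labels, $e_n$ converges almost surely to $0$ or $1$.

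Fix $k$, and consider instead the rows for which $e_k\ge c$. Up to a permutation of the coordinates, their Gram matrix is block diagonal with blocks $\Phi_{2^k}^T\Phi_{2^k}$. It differs from $\Phi_N^T\Phi_N$ by a matrix of rank $N\beta_{n,k}$, where $\beta_{n,k}$ is the probability that exactly one of $e_n,e_k$ is at least $c$.

Let $\kappa$ be smaller than every nonzero singular value of every column submatrix of $\Phi_{2^k}$. For the block diagonal matrix, $n_\kappa$ is then the nullity. By (1), the chain rule for the RID and [1, Theorem 3], its expected value at density $R$ is at most $N\,\mathbb E\{e_k\mathbf 1\{e_k<c\}\}$. Hence
$$\nu(\Phi_N,R,\kappa)\le\beta_{n,k}+\mathbb E\{e_k\mathbf 1\{e_k<c\}\}.$$
Let $n\to\infty$, then $\kappa\to0$, and then $k\to\infty$. This proves the stable REP at density $R$, and Theorem 1 applies. ∎

## V. Scope and open problems

The results concern the average error for a known source distribution, with the block length tending to infinity before the noise tends to zero. They do not provide an efficient decoder near the RID, so the computational part of the question in [1] is not addressed.

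The proof also needs the discrete part of the source to be a single atom, since this is what makes $v$ vanish outside $S\cup S'$. I do not know whether every incoherent tight frame achieves the RID for mixtures with several atoms, or for singular sources.

## Appendix A
## Proof of the converse parts

**Lemma 6.** *For every $p\in(0,\delta)$ there is $J\in(0,\infty)$, depending only on $p$ and the source, such that for every $\Phi$ and $\sigma>0$,*
$$\mathrm{mmse}(\Phi,\sigma)\ge\frac{\sigma^2}N\,\mathbb E\operatorname{tr}\big(\Phi_W^T\Phi_W+J\sigma^2I\big)^{-1},$$
*where $W$ is $p$-random.*

*Proof:* The density $f$ agrees almost everywhere with its lower semicontinuous envelope. Hence there is a smooth, compactly supported $\varphi$ with $\varphi^2\le f$ almost everywhere and $\int\varphi^2\ge p/\delta$. The density $f_0=\varphi^2/\int\varphi^2$ has finite Fisher information $J$, and $pf_0\le\delta f$.

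We may therefore generate the source by drawing the entries on a $p$-random set $W$ from $f_0$, and the other entries from a complementary distribution. Reveal $W$ and $X_{W^c}$ to the decoder. By the van Trees inequality [24], the mean square error matrix of any estimate of $X_W$ then dominates $(\sigma^{-2}\Phi_W^T\Phi_W+JI)^{-1}$. ∎

**Proof of Theorem 1 (converse part):** Each eigenvalue below $\sigma^2$ contributes at least $1/(N(1+J))$ to the bound in Lemma 6. Thus $\nu(\Phi,p,\sigma)\le(1+J)\,\mathrm{mmse}(\Phi,\sigma)$. ∎

**Proof of Theorem 3:** Fix $0<p<\min(\delta,R)$. Put $z=J\sigma^2$, which we may assume is at most $1$, and $\Gamma=\Phi^T\Phi+zI$. For $W\subset[N]$, the Schur complement of the block $\Gamma_{WW}$ is
$$\Sigma(W)=zI+\Phi_{W^c}^TM\Phi_{W^c},\qquad M=z\,(zI+\Phi_W\Phi_W^T)^{-1}.$$
Its diagonal entries $D_j(W)$, $j\notin W$, decrease as $W$ grows. For $j\in W$ we have $(\Gamma_{WW}^{-1})_{jj}=1/D_j(W\setminus j)$.

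Let $W_t$ be $t$-random, and define
$$A=\frac1N\sum_j\mathbb E\frac1{D_j(W_p\setminus j)},\qquad \ell(t)=\frac1N\sum_j\mathbb E\log D_j(W_t\setminus j).$$
Lemma 6 gives $\mathrm{mmse}(\Phi,\sigma)/\sigma^2\ge pA$. We will show that
$$A\ge\frac{1-p}{R-p}-o(1), \tag{9}$$
where $o(1)$ vanishes as $N\to\infty$ and then $z\to0$, uniformly in $\Phi$. For this we may assume that $A\le(1-p)/(R-p)$.

Let $\Lambda$ be the matrix $\Sigma(W_t)$ rescaled to have unit diagonal. Adding an index $i$ to $W_t$ multiplies $D_j$ by $1-\Lambda_{ij}^2$. Differentiating the product measure therefore gives
$$\ell'(t)=\frac{\mathbb E\sum_{i\ne j}\log(1-\Lambda_{ij}^2)}{N(1-t)^2}\le-\frac{\mathbb E\operatorname{tr}\Lambda^2-(1-t)N}{N(1-t)^2}, \tag{10}$$
where $i,j$ range over $W_t^c$.

Split $M=M_1+M_2$ according to whether the corresponding eigenvalue of $\Phi_{W_t}\Phi_{W_t}^T$ is at most $\sqrt z$ or larger. Then $\|M_2\|_{\rm op}\le\sqrt z$, and
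$$\operatorname{rank}M_1\le m_N-|W_t|+2\sqrt z\operatorname{tr}\Gamma_{W_tW_t}^{-1}.$$
Write $\Lambda=\Lambda_1+\Lambda_2$, where $\Lambda_1$ is the contribution of $M_1$. Both matrices are positive semidefinite. For $t\le p$, the monotonicity of $D_j$ gives
$$\mathbb E\operatorname{rank}\Lambda_1\le(R-t+o(1))N .$$
Let $\phi_j$ be the $j$-th column of $\Phi$. The entry $(\Lambda_2)_{jj}$ is at most $1$ and at most $(z+\sqrt z|\phi_j|^2)/D_j(W_t)$, hence at most the square root of the latter. Cauchy–Schwarz and the power constraint give $\mathbb E\operatorname{tr}\Lambda_2\le N(2A\sqrt z)^{1/2}$. Consequently, uniformly in $t\le p$,
$$\mathbb E\operatorname{tr}\Lambda^2\ge\mathbb E\operatorname{tr}\Lambda_1^2\ge\frac{(\mathbb E\operatorname{tr}\Lambda_1)^2}{\mathbb E\operatorname{rank}\Lambda_1}\ge N\Big(\frac{(1-t)^2}{R-t}-o(1)\Big).$$

Substituting into (10), we obtain
$$\ell'(t)\le\frac1{1-t}-\frac1{R-t}+o(1).$$
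The power constraint and concavity give $\ell(0)\le\log(m_N/N+z)$. Integration yields
$$\ell(p)\le\log\frac{R-p}{1-p}+o(1).$$
By Jensen's inequality $A\ge e^{-\ell(p)}$, which proves (9). The theorem follows on letting $p\uparrow\min(\delta,R)$. ∎

## Appendix B
## Spectrum of random subframes

**Proof of Lemma 5:** Put $P=\Phi_N^T\Phi_N$ and $P_0=P-RI$. Then $\|P_0\|_{\rm op}\le1$, and the entries of $P_0$ are bounded in absolute value by $\gamma_N$.

Consider random diagonal matrices $D_1,\dots,D_k$ with centered entries in $[-1,1]$, such that the tuples $((D_1)_{jj},\dots,(D_k)_{jj})$ are independent over $j$. Let $c_k$ be the supremum, over all such choices, of
$$\|\operatorname{diag}(P_0D_1P_0\cdots D_kP_0)\| .$$
We show by induction that $c_k\le C_k\gamma_N$, with $C_k$ depending only on $k$. The case $k=0$ is immediate.

Expand the $j$-th diagonal entry as a sum over indices $i_1,\dots,i_k$, and first keep only the tuples with distinct indices. Two such terms are uncorrelated unless their index sets coincide. The second moment of this partial sum is therefore at most
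$$k!\sum_{i_1,\dots,i_k}(P_0)_{ji_1}^2\cdots(P_0)_{i_kj}^2\le k!\,\gamma_N^2 .$$

By inclusion–exclusion, the remainder is a signed combination of at most $2^{k^2}$ sums, each subject to a nonempty set of constraints $i_a=i_{a'}$ with $a<a'$. Impose each constraint by multiplying both $D_a$ and $D_{a'}$ by a fresh diagonal matrix of independent uniform signs, and averaging over the signs.

Select one constraint and condition on the signs of all the others. Averaging over its own signs replaces the word strictly between positions $a$ and $a'$ by its diagonal. That word has $a'-a-1$ diagonal factors, which still satisfy our hypotheses, and all the remaining factors are contractions. The contribution of this constrained sum to $c_k$ is thus at most $c_{a'-a-1}$. Hence
$$c_k\le\sqrt{k!}\,\gamma_N+2^{k^2}\max_{l<k}c_l,$$
which completes the induction.

Now let $D$ be the coordinate projection onto $W$, and put $D_0=D-pI$. The bound on $c_{k-1}$ shows that $N^{-1}\mathbb E\operatorname{tr}(D_0P_0)^k\to0$ for every $k\ge1$. Also $\mathbb E\operatorname{tr}D_0=0$ and $N^{-1}\operatorname{tr}P_0\to0$. Since $P$ and $D$ are projections, the normalized trace of any word in them is a fixed linear combination of $1$ and these traces. Their joint moments therefore converge to those of free projections with traces $R$ and $p$.

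The spectral law of the product of two free projections is classical [25]. For $p<R$, the limiting law of $DPD$ is an atom of mass $1-p$ at zero plus the measure $\pi_p$. The latter consists of an atom of mass $\max(p+R-1,0)$ at $1$ and the density
$$\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi x(1-x)}\quad\text{on }[x_-,x_+],\qquad x_\pm=\Big(\sqrt{R(1-p)}\pm\sqrt{p(1-R)}\Big)^2 .$$
The atom at zero is accounted for exactly by the coordinates outside $W$, and $x_->0$.

Finally, multiplicativity of the $S$-transform [25] shows that $\psi(y)=\int\frac{yx}{1-yx}\,d\pi_p$ satisfies
$$y(\psi+p)(\psi+R)=\psi(1+\psi)\qquad(y<0).$$
As $y\to-\infty$, we have $\psi\to-p$ and $y(\psi+p)\to-\int x^{-1}d\pi_p$. Hence $\int x^{-1}d\pi_p=p(1-p)/(R-p)$. ∎
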